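# Advanced Composition for Concurrent Pipelines of Differentially Oblivious Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential obliviousness asks that the observable behavior of a computation be differentially private while its output stays hidden. Zhou, Zhao, Chan and Shi (ITCS'24) proved an advanced composition theorem for its neighbor-preserving variant, NPDO. In their theorem each algorithm finishes before the next one starts. For interactive algorithms that run concurrently, the known composition theorem assumes that a symmetric simulation of two neighboring executions is already given.

We extend advanced composition to concurrent pipelines without this assumption. Our hypothesis, online NPDO, is a one-sided inequality checked one test at a time, and for one-round algorithms it is exactly NPDO. It gives privacy loss about $\sqrt k$ for $k$ stages under any adaptive schedule. A strong form of it, also equal to NPDO in one round, gives the optimal composition bound. We prove a version for general power functions as well. Finally, we determine the cost of keeping the original offline definition: a single offline stage can make the loss linear in $k$, and we give matching upper and lower bounds in terms of how much such stages need to know about the future.

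## 1 Introduction

A program running on encrypted data still exposes its memory accesses. Differential obliviousness (DO), due to Chan, Chung, Maggs and Shi [CCMS19], requires this *view* to be differentially private (DP). The output is hidden from the adversary, and DO says nothing about it. This matters when the output is handed to a second DO program, whose guarantee covers only neighboring inputs.

**Composition of one-round algorithms.** Zhou, Shi, Chan and Maimon addressed this with the following notion. Write $\mathsf{Exec}(x)$ for the random pair (view, output) on input $x$. For a set $S$ of such pairs, let $\mathcal N(S)=\{(v,y'):\ (v,y)\in S\text{ for some }y\sim y'\}$.

**Definition 1.1** (NPDO [ZSCM23]). *An algorithm is $(\epsilon,\delta)$-NPDO if for all $x\sim x'$ and all $S$,*
$$\Pr[\mathsf{Exec}(x)\in S]\le e^\epsilon\Pr[\mathsf{Exec}(x')\in\mathcal N(S)]+\delta .$$

Our starting point is the main theorem of Zhou, Zhao, Chan and Shi.

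**Theorem 1.2** ([ZZCS24]). *The sequential composition of $k$ algorithms that are $(\epsilon,\delta)$-NPDO, with finite view and output spaces, is $(\epsilon\sqrt{2k\ln(1/\delta')}+2k\epsilon^2,\ \delta'+k\delta)$-NPDO.*

The main work in its proof is a symmetrization. Definition 1.1 yields one matching from $\mathsf{Exec}(x)$ to $\mathsf{Exec}(x')$ and an unrelated one in the opposite direction, and these have to be merged.

**Question 1: what if the stages run concurrently?** In a streaming query plan or a chain of data structures, the first stage passes on part of its output and stays alive. The adversary watches later stages process that output and then chooses its next request to the first stage. Hidden outputs thus feed back into the stage that produced them, and Theorem 1.2 does not apply.

Chan, Shi, Zhao and Zhou [CSZZ26] recently proved a composition theorem for this setting. It starts from a private *paired simulation*, an interactive process that produces the real output together with a neighboring one. This is the interactive analogue of the object that the symmetrization constructs. The step that produces it from a one-sided condition is missing.

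> *Does advanced composition hold for concurrent pipelines under a one-sided condition like Definition 1.1?*

**Question 2: what does the unchanged definition give?** One could simply impose Definition 1.1 on each fixed sequence of requests. We call this *offline* NPDO.

> *How much privacy does a concurrent pipeline lose if some stages are only offline NPDO?*

### 1.1 Main Result 1: Advanced Composition for Concurrent Pipelines

A *tester* feeds an interactive algorithm two neighboring input streams $x^0,x^1$, chosen adaptively. In world $b$ the algorithm runs on $x^b$. The tester sees the views and outputs, and finally accepts or rejects. An *editor* sits between the two and rewrites the output stream, round by round, into a neighboring stream. It leaves the views alone. Section 2 gives formal definitions.

**Definition 1.3** (Online NPDO). *An interactive algorithm is $(\epsilon,\delta)$-online NPDO if for each $b\in\{0,1\}$ and each randomized tester there is an editor such that*
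$$\Pr[\text{accept in world }b\text{ with the editor}]\le e^\epsilon\Pr[\text{accept in world }1-b]+\delta .$$

In *strong* online NPDO (Definition 2.3), the failure probability $\delta$ must hold even against an observer who sees the output both before and after editing. The two notions coincide when $\delta=0$. For one-round algorithms both coincide with Definition 1.1.

**Theorem 1.4** (Advanced composition for concurrent pipelines). *Consider a pipeline of $k$ interactive algorithms with finite alphabets and any finite number of rounds, scheduled and queried by an adaptive adversary. For $\epsilon,\epsilon'\ge0$ put*
$$\Delta=\frac1{(1+e^\epsilon)^k}\sum_{j=0}^k\binom kj\max\{0,\ e^{(k-j)\epsilon}-e^{\epsilon'+j\epsilon}\}.$$

*(a) If every stage is $(\epsilon,\delta)$-online NPDO, the pipeline is $(\epsilon',\ \Delta+(1+e^{\epsilon'})k\delta)$-NPDO.*

*(b) If every stage is strongly $(\epsilon,\delta)$-online NPDO, the pipeline is $(\epsilon',\ 1-(1-\delta)^k(1-\Delta))$-NPDO. This bound is optimal.*

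*Moreover, for $\delta'\in(0,1]$ and $\epsilon'=\epsilon\sqrt{2k\ln(1/\delta')}+k\epsilon^2/2$ we have $\Delta\le\delta'$.*

Theorem 1.2 follows from the one-round case of (b). The numerical bound in (b) is the optimal DP bound of [KOV15], and [ZZCS24, Remark 4.3] already notes that it carries over to one round. The new content is that it holds for any number of interleaved rounds.

Part (a) also covers algorithms that have no exact paired simulation with a small additive error. Its factor $e^{\epsilon'}$ is a constant when the total budget $\epsilon'$ is, and it cannot be replaced by $e^{o(\epsilon')}$. Theorem 6.3 proves both claims.

**Challenges and technical highlight.** The proof in [ZZCS24] moves weight along paths and cycles in a graph of complete executions. For an interactive algorithm, such moves can make an early output depend on a later request. The result is then no longer an interactive process, and Theorem 1.5 below shows that this defect can destroy advanced composition. We use two ideas instead.

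1. *Use only operations that respect time.* We mix interactive processes, subtract one from another, attach an editor, and extract an interactive process from beneath a table of weights.
2. *Merge the two directions by a fixed point.* Each direction takes its share from the probability that the other leaves free. We show that enough is always left, against every adaptive strategy. Kakutani's theorem then makes the two choices consistent.

### 1.2 Main Result 2: Composition for General Power Functions

The fixed-point argument can merge any number of matchings. Suppose that each tangent line of a power function $g$ is certified by its own pair of editors. Then a single paired simulation satisfies the whole curve $g$, and a pipeline of such stages satisfies $g_1\otimes\cdots\otimes g_k$ (Theorem 5.2).

### 1.3 Main Result 3: The Cost of Offline NPDO

An offline NPDO algorithm has an editor that may read the entire execution first. We say that it has *ambiguity* $B$ if an online editor makes each of its choices with at least $1/B$ times the probability (Definition 6.1). This holds if $\log_2B$ bits of advice about the future suffice.

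**Theorem 1.5.** *Suppose that $s$ of the $k$ stages are $\epsilon$-offline NPDO with ambiguity $B$, and the others are $(\epsilon,0)$-online NPDO. Then for all $\delta'\in(0,1]$ the pipeline is $(\epsilon',\delta')$-NPDO with*
$$\epsilon'=\epsilon\sqrt{2k\left(\ln(1/\delta')+s\ln(2B)\right)}+k\epsilon^2/2 .$$
*Conversely, let $s\le k/2$, and let $B$ be an integer with $B^s$ above an absolute constant. Then some such pipeline requires $\epsilon'\ge\Omega(\epsilon\min\{k,\sqrt{ks\ln B}\})-1$, even for $\delta'=1/6$.*

In particular, advanced composition is false for concurrent pipelines under the unchanged Definition 1.1.

### 1.4 Additional Related Work

For one round, Chan and Xue [CX25] strengthened the symmetrization of [ZZCS24] by finding one refinement pair that is closest for all divergences. Chan [Cha26] extended this to closed relations on Polish spaces. In program verification, Barthe et al. proved advanced composition for symmetric approximate couplings [BFG+16] and related one-sided couplings to inequalities over sets [BEH+17].

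Optimal concurrent composition of DP mechanisms is due to Vadhan and Wang [VW21], Lyu [Lyu22], and Vadhan and Zhang [VZ23]. Henzinger, Safavi and Vadhan [HSV24] allow adaptively chosen input streams. In these theorems no mechanism passes a hidden output to another. Our last step, a reduction to randomized response, follows this line of work, as does [CSZZ26].

Editors are causal transport kernels in the sense of Lassalle [Las18]. Our fixed points are modeled on the proof of the Cantor–Schröder–Bernstein theorem and on the fixed-point view of stable matchings [Fle03]. Our counterexamples build on the secret-password and adaptive-selection examples for DP described in [HSV24].

## 2 Preliminaries

We write $[x]_+=\max\{x,0\}$, $\bar b=1-b$, and $\theta=e^\epsilon/(1+e^\epsilon)$. Thus $1-\theta=e^{-\epsilon}\theta$ and $\theta\ge1/2$. Always $\epsilon\ge0$ and $\delta\in[0,1]$.

### 2.1 Execution Model

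An interactive algorithm runs for $T$ rounds with private state and coins. In round $t$ it receives a public command $c_t$ and a secret input $x_t$. It produces a view $v_t$ and a hidden output $y_t$. Alphabets are finite and may depend on $t$; a one-letter alphabet means that nothing is sent. Complete input streams and complete output streams each carry a reflexive, symmetric relation $\sim$.

A *query* is a triple $q_t=(c_t,x^0_t,x^1_t)$. A query sequence $q$ is *legal* if $x^0\sim x^1$, and a prefix is legal if it extends to a legal sequence. Only legal queries are allowed. In world $b$ the algorithm receives $(c_t,x_t^b)$. Let $P_b(v,y\mid q)$ be the probability that it produces the streams $v,y$. This does not depend on $x^{\bar b}$.

**Concurrent pipelines.** In a pipeline $\mathsf M_1,\dots,\mathsf M_k$, the output streams and relation of $\mathsf M_i$ are the input streams and relation of $\mathsf M_{i+1}$. The stages use independent coins.

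At each step the adversary picks a stage whose next input is available and gives it a command. For stage 1 it also supplies the next pair of inputs. The stage executes one round, and the adversary sees its view. This continues until all stages finish.

Let $\mathsf{Exec}_b=(\tau,y)$ consist of the adversary's transcript and the last stage's output stream in world $b$. The pipeline is *$(\epsilon,\delta)$-NPDO* if for every adversary, every $b$ and every $S$,
$$\Pr[\mathsf{Exec}_b\in S]\le e^\epsilon\Pr[\mathsf{Exec}_{\bar b}\in\mathcal N(S)]+\delta .$$
It is *$(\epsilon,\delta)$-DO* if this holds for events that depend only on $\tau$. By averaging over coins, we may take the adversary to be deterministic.

### 2.2 Tables and Systems

A *table* is a nonnegative function $F(o\mid q)$ of an answer sequence $o$ and a legal query sequence $q$. Operations and inequalities on tables are pointwise.

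A table is a *system* if, for each $0\le t\le T$, the sum of $F(o\mid q)$ over $o_{t+1},\dots,o_T$ depends only on the first $t$ queries and answers. The value for $t=0$ is its *mass* $|F|$. Systems of mass 1, called *unit systems*, are exactly the behaviors of interactive algorithms: ratios of consecutive partial sums give the conditional answer probabilities. The defining conditions are linear, so a linear combination of systems is a system whenever it is nonnegative.

A *strategy* $\sigma$ chooses each legal query deterministically from the earlier answers. Write $\sigma(o)$ for the resulting query sequence, and put
$$|F|_\sigma=\sum_oF(o\mid\sigma(o)).$$
If $F$ is a system, then $|F|_\sigma=|F|$ for every $\sigma$.

A *tester* $D$ is a distribution over pairs consisting of a strategy and a set of accepted answer sequences. Let $D(F)$ be its acceptance probability. For unit systems $F,G$ and $\lambda>0$,
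$$\max_D\,\bigl(D(F)-\lambda D(G)\bigr)=\max_\sigma\,\bigl|[F-\lambda G]_+\bigr|_\sigma. \tag{1}$$
The value for $\lambda=1$ is denoted by $\mathrm{dist}(F,G)$. It is symmetric in $F$ and $G$.

The next lemma uses a backward induction of the kind found in [Lyu22].

**Lemma 2.1** (Extraction). *If a table $F$ has $|F|_\sigma\ge m>0$ for all $\sigma$, then $mC\le F$ for some unit system $C$.*

*Proof.* Let $V=F$ on complete histories. For a shorter history $h$, let $V(h)=\min_q\sum_oV(h,q,o)$, where $q$ is the next legal query and $o$ the next answer. Then $V(\emptyset)=\min_\sigma|F|_\sigma\ge m$.

After $(h,q)$, let $C$ answer $o$ with probability $V(h,q,o)/\sum_{o'}V(h,q,o')$, or arbitrarily if the denominator is zero. Let $C(h)$ be the product of these probabilities along $h$. The denominator is at least $V(h)$, so $mC(h)\le V(h)$ implies $mC(h,q,o)\le V(h,q,o)$. This also holds for a zero denominator, since then $C(h)=0$. Induction gives $mC\le F$. ∎

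We also use Kakutani's theorem [Kak41]: if $K\subseteq\mathbb R^d$ is nonempty, compact and convex, and $\Phi$ maps each point of $K$ to a nonempty convex subset of $K$ and has closed graph, then $u\in\Phi(u)$ for some $u$.

### 2.3 Online NPDO and Online Matchings

A *paired* table has answers $(v_t,y^0_t,y^1_t)$ and vanishes unless $y^0\sim y^1$. Its marginal on $(v,y^b)$ is written $F^{(b)}$. A *paired simulation* of an algorithm consists of paired unit systems $W_0,W_1$ with $W_b^{(b)}=P_b$.

An *editor* is a randomized interactive procedure that reads $(q_t,v_t,y_t)$ and writes $y'_t$ in round $t$, and always ends with $y'\sim y$. We identify it with its table $E(y'\mid q,v,y)$. The editors form a polytope, which contains the identity editor.

For a table $F(v,y\mid q)$, let $F*_bE$ be the paired table with entries
$$F(v,y^b\mid q)\,E(y^{\bar b}\mid q,v,y^b).$$
Let $FE$ be its marginal on the view and the edited stream. If $F$ is a system, then $F*_bE$ and $FE$ are systems of the same mass, because $E$ can be run alongside $F$.

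The inequality in Definition 1.3 now reads $D(P_bE)\le e^\epsilon D(P_{\bar b})+\delta$.

**Lemma 2.2.** *An algorithm is $(\epsilon,\delta)$-online NPDO iff there are editors $E_0,E_1$ such that*
$$\bigl|[P_bE_b-e^\epsilon P_{\bar b}]_+\bigr|_\sigma\le\delta\qquad\text{for all }b,\sigma. \tag{2}$$

*Proof.* The quantity $D(P_bE)-e^\epsilon D(P_{\bar b})$ is affine in each of $D$ and $E$, and both range over polytopes. Apply the minimax theorem and (1). ∎

**Definition 2.3** (Strong online NPDO). *An online $(\epsilon,\delta)$-matching from world $b$ is a paired table $\alpha$ such that, for some editor $E$,*
$$\alpha\le P_b*_bE,\qquad\alpha^{(\bar b)}\le e^\epsilon P_{\bar b},\qquad|\alpha|_\sigma\ge1-\delta\ \text{ for all }\sigma .$$
*An algorithm is strongly $(\epsilon,\delta)$-online NPDO if it has such a matching from each world.*

Here $\sigma$ sees both output streams. The two matchings need not be related to each other.

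**Fact 2.4** ([ZSCM23]; see [ZZCS24, Corollary 2.8]). *A one-round algorithm with finite view and output spaces is $(\epsilon,\delta)$-NPDO iff the following holds for all $x\sim x'$. There are nonnegative weights on the triples $(v,y,y')$ with $y\sim y'$, of total at least $1-\delta$, whose $(v,y)$-marginal is at most the law of $\mathsf{Exec}(x)$ and whose $(v,y')$-marginal is at most $e^\epsilon$ times the law of $\mathsf{Exec}(x')$.*

**Lemma 2.5.** *Strong online NPDO implies online NPDO with the same parameters. The converse holds if $\delta=0$. For one-round algorithms without commands, both are equivalent to NPDO.*

*Proof.* Let $\alpha,E$ be as in Definition 2.3, and let $\sigma$ look only at $(v,y^{\bar b})$. Then
$$\bigl|[P_bE-e^\epsilon P_{\bar b}]_+\bigr|_\sigma\le|P_b*_bE-\alpha|_\sigma\le\delta,$$
which is (2). If $\delta=0$, then (2) for nonadaptive strategies gives $P_bE_b\le e^\epsilon P_{\bar b}$, so $P_b*_bE_b$ is an online matching.

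Now let $T=1$. Consider the tester that asks $(x,x')$ and accepts $\mathcal N(S)$. Every editor maps $S$ into $\mathcal N(S)$, so online NPDO implies NPDO. Conversely, take for $\alpha$ the weights of Fact 2.4. Let the editor replace $y$ by $y'$ with probability $\alpha(v,y,y')/\Pr[\mathsf{Exec}(x)=(v,y)]$, and keep $y$ with the remaining probability. This verifies Definition 2.3. ∎

## 3 Symmetric Decompositions

### 3.1 Decomposing an Interactive Algorithm

We want to confine the difference between the two worlds to one random choice, made before the interaction starts.

**Definition 3.1.** *Let $p=(p^0,p^1)$ be two distributions on a finite set $Z$. A $p$-decomposition with error $\eta$ is a family $(C_z)_{z\in Z}$ of paired unit systems such that*
$$W_b=\sum_zp^b_z\,C_z\qquad\text{satisfies}\qquad\mathrm{dist}(W_b^{(b)},P_b)\le\eta\quad(b=0,1).$$
*It is exact if $\eta=0$, in which case $W_b^{(b)}=P_b$.*

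Randomized response $\mathsf{RR}_{\epsilon,\delta}$ is the pair on $\{0,1,\bot_0,\bot_1\}$ with
$$p^b_b=(1-\delta)\theta,\qquad p^b_{\bar b}=(1-\delta)(1-\theta),\qquad p^b_{\bot_b}=\delta .$$
For $\delta=0$ we drop the symbols $\bot_b$ and write $\mathsf{RR}_\epsilon$.

### 3.2 From One-Sided to Symmetric

**Theorem 3.2** (Symmetrization).

*(a) If editors $E_0,E_1$ satisfy (2), there is an $\mathsf{RR}_\epsilon$-decomposition with error $e^{-\epsilon}\delta$ in which $C_b\le2\,P_b*_bE_b$.*

*(b) A strongly $(\epsilon,\delta)$-online NPDO algorithm has an exact $\mathsf{RR}_{\epsilon,\delta}$-decomposition.*

When there are no outputs, part (b) is Lyu's decomposition [Lyu22, Theorem 3]. We derive (b) from a lemma that merges any number of matchings.

**Lemma 3.3** (Merging). *Let $p^0,p^1$ be distributions on $\{1,\dots,n,\bot_0,\bot_1\}$ with $p^0_{\bot_1}=p^1_{\bot_0}=0$ and $p^0_j,p^1_j>0$ for $1\le j\le n$. Suppose that $\lambda_j=p^0_j/p^1_j$ is nonincreasing in $j$. Suppose that paired tables $\alpha_1,\dots,\alpha_n$ satisfy:*

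1. *$\alpha_j^{(0)}\le P_0$ and $\alpha_j^{(1)}\le\lambda_jP_1$;*
2. *if $j<n$, then $\alpha_j\le P_0*_0E_j$ for some editor $E_j$;*
3. *if $j>1$, then $\alpha_j\le\lambda_j\,P_1*_1E'_j$ for some editor $E'_j$;*
4. *$|\alpha_j|_\sigma\ge\sum_{i\ge j}p^0_i+\lambda_j\sum_{i<j}p^1_i$ for all $\sigma$, where $i$ ranges over $\{1,\dots,n\}$.*

*Then the algorithm has an exact $p$-decomposition.*

The proofs of Theorem 3.2 and Lemma 3.3 are in Appendix A.

**Proof roadmap.** Each matching $\alpha_j$ must supply one component $C_j$, and the components compete for the probability in $P_0$ and $P_1$. Side 0 gives priority to small ratios $\lambda_j$, and side 1 gives priority to large ones. Given tentative components, we remove from $\alpha_j$ the part claimed with higher priority on either side.

Because the editors are online, no strategy can inflate the amount removed. Condition 4 leaves at least $p^0_j$, so Lemma 2.1 extracts a new component. At a fixed point neither side is overdrawn.

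## 4 Advanced Composition for Concurrent Pipelines

### 4.1 Additional Preliminary

The following calculation is standard [DRV10, KOV15].

**Lemma 4.1.** *For the $k$-fold product $(p^0,p^1)$ of $\mathsf{RR}_{\epsilon,\delta}$ and either $b$,*
$$\sum_z[p^b_z-e^{\epsilon'}p^{\bar b}_z]_+=1-(1-\delta)^k(1-\Delta).$$
*If $\epsilon'\ge\epsilon\sqrt{2k\ln(1/\delta')}+k\epsilon^2/2$, then $\Delta\le\delta'$.*

*Proof.* Strings containing $\bot_b$ contribute $1-(1-\delta)^k$, and strings in $\{0,1\}^k$ contribute $(1-\delta)^k\Delta$.

For the second claim take $\delta=0$. Then $\Delta$ is at most the $p^b$-probability that $\ln(p^b_z/p^{\bar b}_z)>\epsilon'$. This logarithm is a sum of $k$ independent variables with values $\pm\epsilon$ and mean $\epsilon\tanh(\epsilon/2)\le\epsilon^2/2$. Hoeffding's inequality finishes the proof. ∎

### 4.2 Proof of Theorem 1.4

**Lemma 4.2.** *Suppose that stage $i$ has a $p_i$-decomposition with error $\eta_i$. Let $p^b=p_1^b\times\cdots\times p_k^b$ and $\eta=\sum_i\eta_i$. For every adversary there are distributions $I_0,I_1$ on triples $(\tau,y^0,y^1)$ with $y^0\sim y^1$ such that:*

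1. *$I_0$ and $I_1$ are the images of $p^0$ and $p^1$ under the same randomized map;*
2. *the law of $(\tau,y^b)$ under $I_b$ is within total variation distance $\eta$ of $\mathsf{Exec}_b$.*

*Proof.* Given $z=(z_1,\dots,z_k)$, run the adversary against an *ideal pipeline*. Its $i$-th stage is the component $C_{i,z_i}$, which receives both output streams of stage $i-1$ as its pair of inputs. These queries are legal, since a paired unit system only produces prefixes of neighboring streams. Return the transcript and the two output streams of stage $k$.

This map does not depend on $b$. Let $I_b$ be the image of $p^b$. Under $I_b$ the stages use independent coins, and stage $i$ behaves as the mixture $W_{i,b}$ of Definition 3.1.

For the second claim, define hybrids $H_0,\dots,H_k$. In $H_j$, each stage $i\le j$ runs as $W_{i,b}$. The later stages are real, and stage $j+1$ reads side $b$ of the pair it is given. The result is the transcript and the final side-$b$ output. So $H_0$ is $\mathsf{Exec}_b$, and $H_k$ is the law of $(\tau,y^b)$ under $I_b$.

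The hybrids $H_{j-1}$ and $H_j$ differ only in stage $j$. In both, the rest of the experiment sends this stage legal queries and uses only its view and its side-$b$ output. Together with any event about the result, the rest of the experiment is therefore a tester. It faces $P_{j,b}$ in $H_{j-1}$ and $W_{j,b}^{(b)}$ in $H_j$, so its advantage is at most $\eta_j$. Summing over $j$ proves the claim. ∎

*Proof of Theorem 1.4.* Fix an adversary, a world $b$ and a set $S$. Let $A$ be the event $(\tau,y^{\bar b})\in\mathcal N(S)$. Since $y^0\sim y^1$, the event $(\tau,y^b)\in S$ implies $A$. Put $d=\sum_z[p^b_z-e^{\epsilon'}p^{\bar b}_z]_+$. By Lemma 4.2,
$$\begin{aligned}
\Pr[\mathsf{Exec}_b\in S]&\le I_b(A)+\eta\\
&\le e^{\epsilon'}I_{\bar b}(A)+d+\eta\\
&\le e^{\epsilon'}\Pr[\mathsf{Exec}_{\bar b}\in\mathcal N(S)]+d+(1+e^{\epsilon'})\eta .
\end{aligned}$$

For (a), Theorem 3.2(a) and Lemma 4.1 give $d=\Delta$ and $\eta\le k\delta$. For (b), Theorem 3.2(b) and Lemma 4.1 give $d=1-(1-\delta)^k(1-\Delta)$ and $\eta=0$. The estimate on $\Delta$ is in Lemma 4.1.

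For optimality, let each stage have one round and read a bit, with $0\sim1$. It forwards the bit and shows a sample of $\mathsf{RR}_{\epsilon,\delta}$ of that bit. Each stage is $(\epsilon,\delta)$-NPDO, hence strongly online NPDO. The transcript in world $b$ has law $p^b$, so Lemma 4.1 shows that the bound in (b) is attained. ∎

**Remark 4.3.** Lemma 4.2 allows different parameters at different stages. It also accepts stages that come with a paired simulation that is $(\epsilon,\delta)$-indistinguishable to all testers. To decompose such a stage, apply Theorem 3.2(b) to $(W_0,W_1)$, treating the entire answer as the view; the proof uses only that $P_0,P_1$ are unit systems. Note that the conclusion of Theorem 1.4 is the NPDO inequality of Section 2.1. We do not claim that the pipeline has an editor that works without seeing the internal streams.

## 5 Composition for General Power Functions

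We use the power functions of [ZZCS24], which are the complements of the tradeoff functions of [DRS22]. For distributions $X,Y$ let
$$\mathsf{Pow}(X\|Y)(x)=\sup\{\mathbb E_Y\phi:\ 0\le\phi\le1,\ \mathbb E_X\phi\le x\}.$$
Power functions are exactly the continuous concave maps $g:[0,1]\to[0,1]$ with $g(x)\ge x$. Their tensor product is the power function of the product distributions, and it does not depend on the representatives [DRS22].

If $f=\mathsf{Pow}(X\|Y)$, conditioning on this factor gives
$$(g\otimes f)(x)=\sup\{\mathbb E_Y\,g(\phi):\ 0\le\phi\le1,\ \mathbb E_X\phi\le x\}.$$
Hence raising one factor by at most $\zeta$ raises the product by at most $\zeta$.

Put $\delta_g(\lambda)=\max_x(g(x)-\lambda x)$. Since $g$ is continuous, concave and nondecreasing, $g(x)=\inf_{\lambda>0}(\lambda x+\delta_g(\lambda))$.

**Definition 5.1.** *An interactive algorithm is two-way $g$-NPDO if for each $\lambda>0$ there are editors $E,E'$, which may depend on $\lambda$, such that all testers $D$ satisfy*
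$$D(P_0*_0E)\le\lambda\,D(P_1*_1E')+\delta_g(\lambda).$$

Unlike Definition 2.3, this uses an editor on both sides of each inequality.

**Theorem 5.2.**

*(a) A two-way $g$-NPDO algorithm has a paired simulation with $D(W_0)\le g(D(W_1))$ for all testers $D$.*

*(b) If stage $i$ is two-way $g_i$-NPDO, then for every adversary, $b$ and $S$,*
$$\Pr[\mathsf{Exec}_b\in S]\le(g_1\otimes\cdots\otimes g_k)\bigl(\Pr[\mathsf{Exec}_{\bar b}\in\mathcal N(S)]\bigr).$$

For one round, part (a) follows from [CX25], and part (b) then follows from [ZZCS24].

*Proof.* Fix $\zeta>0$. By compactness there is a finite set $\Lambda$ of positive slopes such that
$$h(x)=\min\Bigl\{1,\ \min_{\lambda\in\Lambda}\bigl(\lambda x+\delta_g(\lambda)\bigr)\Bigr\}$$
satisfies $g\le h\le g+\zeta$.

List the increasing linear pieces of $h$ from left to right. Let piece $j$ have slope $\lambda_j$, width $p^1_j$ and rise $p^0_j$. Put $p^0_{\bot_0}=h(0)$, and let $p^1_{\bot_1}$ be the width of the flat piece. Then $h=\mathsf{Pow}(p^1\|p^0)$. Evaluating $h$ at the left end of piece $j$ gives
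$$1-\delta_g(\lambda_j)=\sum_{i\ge j}p^0_i+\lambda_j\sum_{i<j}p^1_i .$$

Take the editors $E,E'$ for $\lambda_j$ and set $\alpha_j=\min\{P_0*_0E,\ \lambda_jP_1*_1E'\}$. Conditions 1–3 of Lemma 3.3 are immediate. By (1), $|\alpha_j|_\sigma\ge1-\delta_g(\lambda_j)$, which is condition 4. So there is an exact $p$-decomposition.

Since $D(W_b)=\sum_zp^b_zD(C_z)$, we get $D(W_0)\le h(D(W_1))$. The paired simulations form a compact set, so a limit point as $\zeta\to0$ proves (a).

For (b) with $b=0$, construct $h_i$ for each stage and apply Lemma 4.2 with $\eta=0$. With $A$ as in Section 4.2,
$$\Pr[\mathsf{Exec}_0\in S]\le I_0(A)\le(h_1\otimes\cdots\otimes h_k)(I_1(A))\le(g_1\otimes\cdots\otimes g_k)(I_1(A))+k\zeta .$$
Here $I_1(A)=\Pr[\mathsf{Exec}_1\in\mathcal N(S)]$. Let $\zeta\to0$. For $b=1$, swap the adversary's two input streams. ∎

## 6 Offline NPDO and Lower Bounds

### 6.1 Upper Bound for Offline Stages

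An *offline editor* is any probability kernel $K(y'\mid q,v,y)$ supported on $y'\sim y$.

**Definition 6.1.** *An interactive algorithm is $\epsilon$-offline NPDO with ambiguity $B$ if for each $b$ there are an offline editor $K_b$ and an editor $E_b$ with*
$$P_bK_b\le e^\epsilon P_{\bar b}\qquad\text{and}\qquad K_b\le B\,E_b .$$

By Fact 2.4, the first condition says exactly that the algorithm is $(\epsilon,0)$-NPDO for every fixed command sequence. The second always holds for some finite $B$. For example, if the output consists of $n$ bits and neighbors differ in at most one bit, then $B=n+1$ works: flip a uniformly chosen bit or none.

*Proof of the upper bound in Theorem 1.5.* Regard an offline stage as a one-round algorithm that receives all of $q$ at once. Then $K_0,K_1$ are editors satisfying (2) with $\delta=0$. Theorem 3.2(a) gives paired tables $C_0,C_1$ such that $W_b=\theta C_b+(1-\theta)C_{\bar b}$ has $W_b^{(b)}=P_b$, and
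$$C_b\le2\,P_b*_bK_b\le2B\,P_b*_bE_b .$$
These tables need not be $T$-round systems, but each is at most $2B$ times a $T$-round unit system. For an online stage, use the exact $T$-round decomposition of Theorem 3.2(a).

Fix an adversary. A *record* consists of a transcript $\tau$ consistent with the adversary and a pair of neighboring output streams for every stage. In this proof, subscripts on streams denote stages, and $(y^0_0,y^1_0)$ is the input pair in $\tau$. For paired tables $F_1,\dots,F_k$, give each record the weight
$$\prod_{i=1}^kF_i(v_i,y^0_i,y^1_i\mid c_i,y^0_{i-1},y^1_{i-1}).$$
If all $F_i$ are unit systems, this is the probability of the record in the ideal pipeline, so the weights sum to 1.

Let $J_z$ be the weights for $F_i=C_{i,z_i}$, and let $I_b$ be the weights for $F_i=W_{i,b}$. By monotonicity, $J_z$ has total weight at most $(2B)^s$. By multilinearity, $I_b=\sum_zp^b_zJ_z$, where $p$ is the $k$-fold product of $\mathsf{RR}_\epsilon$.

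Sum $I_b$ over $y_k^{\bar b}$, then over $y_{k-1}^{\bar b}$, and so on down to $y_1^{\bar b}$. Each step turns $W_{i,b}$ into $P_{i,b}$, which does not depend on $y_{i-1}^{\bar b}$. What remains is the law of the real execution in world $b$. So for the event $A$ that $(\tau,y_k^{\bar b})\in\mathcal N(S)$,
$$\Pr[\mathsf{Exec}_b\in S]-e^{\epsilon'}\Pr[\mathsf{Exec}_{\bar b}\in\mathcal N(S)]\le\sum_z(p^b_z-e^{\epsilon'}p^{\bar b}_z)J_z(A)\le(2B)^s\Delta .$$
Apply Lemma 4.1 with $\delta'/(2B)^s$ in place of $\delta'$. ∎

### 6.2 A Matching Lower Bound

Let $\pi(m,t)$ be the probability that a sum of $m$ independent uniform signs is at least $t$.

**Theorem 6.2.** *Let $\epsilon>0$, and let $s,m\ge1$ and $B\ge2$ be integers. There is a two-round pipeline of $s$ stages that are $0$-offline NPDO with ambiguity $B$, followed by $m$ stages that are $(\epsilon,0)$-online NPDO, with the following property. If $t\epsilon\ge1$ and $\pi(m,t)\ge B^{-s}$, the pipeline is not $(t\epsilon-1,\ 1/6)$-DO.*

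*Proof.* All inputs and outputs are bit arrays sent in round 1. Neighbors differ in at most one entry.

*The offline stages.* Stage $i\le s$ reads an array $x$ indexed by $[B]^{i-1}$, which is a single bit for $i=1$. It outputs an independent uniform array $y$ indexed by $[B]^i$ and shows nothing. In round 2 it receives a command $j\in[B]$ and shows
$$v(a)=x(a)\oplus y(a,j)\qquad\text{for all }a\in[B]^{i-1}.$$
If the two inputs differ at $a$, the offline editor flips $y(a,j)$. This turns $P_b$ into $P_{\bar b}$ exactly. An online editor that guesses $j$ uniformly shows that the ambiguity is at most $B$.

*The online stages.* Each of the last $m$ stages forwards its input. In round 1 it shows an independent report of every bit, correct with probability $\theta$. Its editor writes the other input, so the stage is $(\epsilon,0)$-online NPDO.

*The attack.* The adversary uses inputs $x^b=b$ and runs round 1 of every stage. Let $Y$ be the output of stage $s$. The adversary now has $m$ reports of each of the $B^s$ bits of $Y$. It looks for the first index $a=(j_1,\dots,j_s)$ whose reports have a majority with margin at least $t$.

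The indices qualify independently, each with probability at least $\pi(m,t)$, because $\theta\ge1/2$. So one exists with probability $\rho\ge1-1/e$, and $\rho$ is the same in both worlds. Given all reports, that majority equals $Y(a)$ with probability at least $e^{t\epsilon}/(1+e^{t\epsilon})$.

The adversary sends $j_i$ to stage $i$ and reads entry $(j_1,\dots,j_{i-1})$ of its view. The XOR of these $s$ bits telescopes to $b\oplus Y(a)$. Adding the majority gives a guess for $b$.

Let $G$ be the event that an index qualifies and the guess is 0. Then
$$\Pr\nolimits_0[G]-e^{t\epsilon-1}\Pr\nolimits_1[G]\ge\rho\,\frac{e^{t\epsilon}-e^{t\epsilon-1}}{1+e^{t\epsilon}}\ge\frac{(1-1/e)^2}{2}>\frac16 .\qquad∎$$

Standard binomial estimates give $\pi(m,t)\ge\exp(-c(1+t^2/m))$ for $0\le t\le m$, with an absolute constant $c$. Taking $m=k-s$ yields the lower bound in Theorem 1.5.

If $B^s\ge2^m$ we can take $t=m$, so the loss is at least $m\epsilon-1$. This happens with one offline stage of ambiguity $2^m$, or with $m$ offline stages of ambiguity 2. These examples use arrays of $B^s$ bits. We leave open the best bound when every stage is offline and all streams have length polynomial in $k$.

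### 6.3 The Additive Term in Theorem 1.4(a)

**Theorem 6.3.** *Let $\epsilon>0$, $k\ge2$ and $\delta=(1-e^{-\epsilon})2^{-(k-1)}$. There is a pipeline of $k$ stages, each $(\epsilon,\delta)$-online NPDO, that is not $(\epsilon'',\delta'')$-DO for any finite $\epsilon''$ and any $\delta''<(2\theta)^{k-1}\delta$. Moreover, for every paired simulation of its first stage, some tester has $D(W_0)=1-e^{-\epsilon}$ and $D(W_1)=0$.*

*Proof.* Let $n=k-1$, and let all relations be complete. In round 1, stage 1 reads a bit $x$ and outputs a uniform $y\in\{0,1\}^n$. In round 2 it receives a command $c\in\{0,1\}^n$. If $c=y$, it shows $x$ with probability $1-e^{-\epsilon}$. In all other cases it shows $\bot$.

Let the editor replace $y$ by an independent uniform $y'$. Under any strategy that sees $y'$, the command is independent of $y$. So a view other than $\bot$ has probability $\delta$. For the remaining entries,
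$$(P_bE)(\bot,y'\mid q)\le2^{-n}\le e^\epsilon P_{\bar b}(\bot,y'\mid q).$$
Thus (2) holds.

Stage $i+1$ forwards $y$ and shows a report of its $i$-th bit, correct with probability $\theta$. It is $(\epsilon,0)$-online NPDO. The adversary uses $x^b=b$ and sends the $n$ reports as its command $c$. Stage 1 then shows 0 with probability $(1-e^{-\epsilon})\theta^n=(2\theta)^n\delta$ in world 0, and never in world 1.

For the last claim, let the tester use $x^b=b$, send $c=y^0$, and accept the view 0. Since $W_0^{(0)}=P_0$, it accepts $W_0$ with probability $1-e^{-\epsilon}$. Since $W_1^{(1)}=P_1$, every entry of $W_1$ with these inputs and view 0 vanishes. ∎

Take $\epsilon=1$, $\delta'=\delta$ and $k\ge9$. The value of $\epsilon'$ in the last sentence of Theorem 1.4 then lies between $k/2$ and $1.68k$, while
$$(2\theta)^{k-1}\ge e^{0.379(k-1)}\ge e^{\epsilon'/5}.$$
So the factor $1+e^{\epsilon'}$ in Theorem 1.4(a) cannot be replaced by $e^{o(\epsilon')}$.

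## A Deferred Proofs from Section 3

### A.1 Proof of Theorem 3.2(a)

Define the table
$$\kappa_b=\min\Bigl\{1,\ \frac{e^\epsilon P_{\bar b}}{P_bE_b}\Bigr\},$$
with value 1 where the denominator is zero. Then
$$\kappa_b\cdot(P_bE_b)\le e^\epsilon P_{\bar b},\qquad(1-\kappa_b)\cdot(P_bE_b)=[P_bE_b-e^\epsilon P_{\bar b}]_+ . \tag{3}$$

Let $\mathcal K_b$ be the set of unit systems $u$ with $\theta u\le P_b$. It is compact and convex, and it contains $P_b$. For $u\in\mathcal K_b$ put
$$G_b(u)=P_{\bar b}-(1-\theta)\,\kappa_b\cdot(uE_b).$$

We have $(1-\theta)u\le e^{-\epsilon}P_b$, so (3) gives $G_b(u)\ge0$. Since $uE_b$ is a unit system and $\kappa_b\le1$, we also have $|G_b(u)|_\sigma\ge\theta$ for every $\sigma$. By Lemma 2.1 there is a unit system $u'$ with $\theta u'\le G_b(u)$. Every such $u'$ lies in $\mathcal K_{\bar b}$.

Map $(u_0,u_1)\in\mathcal K_0\times\mathcal K_1$ to the set of pairs of unit systems $(u'_0,u'_1)$ with $\theta u'_{\bar b}\le G_b(u_b)$ for both $b$. The values are nonempty and convex, and the graph is closed. Kakutani's theorem gives $(u_0,u_1)$ with
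$$\theta u_b+(1-\theta)\,\kappa_{\bar b}\cdot(u_{\bar b}E_{\bar b})\le P_b\qquad(b=0,1). \tag{4}$$

Let $C_b=u_b*_bE_b$. This is a paired unit system, and $C_b\le\theta^{-1}P_b*_bE_b\le2\,P_b*_bE_b$. The mixture $W_b=\theta C_b+(1-\theta)C_{\bar b}$ has
$$W_b^{(b)}=\theta u_b+(1-\theta)\,u_{\bar b}E_{\bar b}.$$
By (4) and then (3),
$$W_b^{(b)}-P_b\le(1-\theta)(1-\kappa_{\bar b})\cdot(u_{\bar b}E_{\bar b})\le e^{-\epsilon}\,[P_{\bar b}E_{\bar b}-e^\epsilon P_b]_+ .$$
Now (1) and (2) give $\mathrm{dist}(W_b^{(b)},P_b)\le e^{-\epsilon}\delta$. ∎

### A.2 Proof of Lemma 3.3

Let $\mathcal K$ be the set of $n$-tuples $C=(C_1,\dots,C_n)$ of paired unit systems. It is nonempty, compact and convex. For $C\in\mathcal K$ define the systems
$$L_j=\sum_{i>j}p^0_i\,C_i^{(0)},\qquad R_j=\sum_{i<j}p^1_i\,C_i^{(1)},$$
and the paired table
$$F_j(C)=\alpha_j\cdot\Bigl[1-\frac{L_j}{P_0}-\frac{R_j}{P_1}\Bigr]_+ .$$
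The first ratio is evaluated at $(v,y^0\mid q)$ and the second at $(v,y^1\mid q)$. By condition 1, both denominators are positive wherever $\alpha_j>0$. Products with $\alpha_j$ are taken to be zero elsewhere. In particular, $F_j$ is continuous in $C$.

**Enough mass remains.** If $j=n$ then $L_j=0$. Otherwise condition 2 gives $\alpha_jL_j/P_0\le L_j*_0E_j$, and the right side is a system of mass $\sum_{i>j}p^0_i$.

Similarly, if $j=1$ then $R_j=0$. Otherwise condition 3 gives $\alpha_jR_j/P_1\le\lambda_j\,R_j*_1E'_j$, a system of mass $\lambda_j\sum_{i<j}p^1_i$.

By condition 4, every strategy $\sigma$ therefore satisfies
$$|F_j(C)|_\sigma\ge|\alpha_j|_\sigma-\sum_{i>j}p^0_i-\lambda_j\sum_{i<j}p^1_i\ge p^0_j .$$

**The fixed point.** Map $C$ to the set of $C'\in\mathcal K$ with $p^0_jC'_j\le F_j(C)$ for all $j$. This set is convex. It is nonempty by Lemma 2.1, since a system extracted from a paired table is paired. The graph is closed. Kakutani's theorem gives $C$ with $p^0_jC_j\le F_j(C)$ for all $j$.

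**Neither side is overdrawn.** Drop the term $R_j/P_1$ and sum over $y^1$. By condition 1,
$$p^0_jC_j^{(0)}\le\alpha_j^{(0)}\Bigl[1-\frac{L_j}{P_0}\Bigr]_+\le[P_0-L_j]_+ .$$
Thus $L_j\le P_0$ implies $L_j+p^0_jC_j^{(0)}\le P_0$. Downward induction from $L_n=0$ gives $\sum_jp^0_jC_j^{(0)}\le P_0$.

Likewise, drop $L_j/P_0$, sum over $y^0$ and divide by $\lambda_j$. This gives
$$p^1_jC_j^{(1)}\le[P_1-R_j]_+ .$$
Upward induction from $R_1=0$ gives $\sum_jp^1_jC_j^{(1)}\le P_1$.

**The remainder.** The table $P_b-\sum_jp^b_jC_j^{(b)}$ is nonnegative, so it is a system of mass $p^b_{\bot_b}$. If this mass is positive, normalize the system and attach the identity editor to obtain $C_{\bot_b}$. Otherwise choose any paired unit system. Then $\sum_zp^b_zC_z^{(b)}=P_b$ for both $b$. ∎

### A.3 Proof of Theorem 3.2(b)

If $\delta=1$, take $C_{\bot_b}$ to be $P_b$ with the identity editor attached, and choose $C_0,C_1$ arbitrarily.

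Otherwise apply Lemma 3.3 with $n=2$, where the indices $1,2$ stand for the outcomes $0,1$ of $\mathsf{RR}_{\epsilon,\delta}$. Then $\lambda_1=e^\epsilon$ and $\lambda_2=e^{-\epsilon}$. Let $\alpha_1$ be the online matching from world 0, and let $\alpha_2$ be $e^{-\epsilon}$ times the online matching from world 1.

Conditions 1–3 follow from Definition 2.3. The right side of condition 4 equals $1-\delta$ for $j=1$ and $e^{-\epsilon}(1-\delta)$ for $j=2$, so that condition holds too. ∎
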